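\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sn}[1]{\left\|#1\right\|_\sigma}
\DeclareMathOperator{\lbl}{label}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\mis}{mis}
\DeclareMathOperator{\man}{man}
\DeclareMathOperator{\Proj}{Proj}

\title{Manipulation as a Remedy for Noise\\ in Online Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

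\begin{document}
\maketitle

\begin{abstract}
We study online strategic classification when the learner records each agent's response with additive noise, a model that Shen, Ho-Nguyen, Giang-Tran and K{\i}l{\i}n\c{c}-Karzan examined numerically. We ask whether manipulation makes this problem harder or easier, and show that it makes it far easier. If agents never manipulate, Gaussian noise of any fixed variance forces $T^{1-o(1)}$ mistakes in $T$ rounds, even on the line and with a constant margin. If they manipulate at a fixed cost, the optimal number of mistakes in fixed dimension is $\Theta(\sqrt T)$. More precisely, with Euclidean cost $c\ge2$ per unit distance it is $\min\{T,c^2\sqrt T\}$ up to a factor $T^{o(1)}$, so deterring manipulation hurts the learner. We also give tight manipulation bounds, and an efficient algorithm whose exponent $2/3$ for mistakes and manipulations together is optimal in high dimension. Finally, manipulation improves the rate of recovery of the maximum margin classifier from logarithmic to polynomial. Our algorithms rest on an identity that turns one noisy best response into an unbiased estimate of any Lipschitz function of the agent's true score.
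\end{abstract}

\section{Introduction}

A lender that publishes its approval rule should expect applicants who narrowly fail it to adjust their files. Strategic classification studies how to learn in spite of such adjustments. The usual benchmark is a population that reports its features truthfully, and an algorithm is judged by how little it loses against this benchmark.

Manipulation is seldom the only distortion in the data. Measurements are imprecise, and records may be perturbed deliberately before they are stored. Shen et al.~\cite{shen} prove finite mistake and manipulation bounds, and convergence to the maximum margin classifier, for a learner who sees responses exactly. They then add Gaussian noise to the responses in an experiment, find that their best algorithm can break down, and leave the theory of this setting open.

In their experiment the agent moves first and the noise is added afterwards. This order prompts our question: \emph{when records are noisy, would the learner rather face strategic agents or truthful ones?}

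The learner would much rather face strategic agents. With truthful agents, locating the gap between the classes is a Gaussian deconvolution problem, and rare agents can hide behind the noise almost indefinitely. A strategic agent, however, jumps to the decision boundary if it is within reach and stays put otherwise. The learner chooses where this discontinuity lies, and it acts on the true features before they are blurred. We show that it removes the need for deconvolution.

\subsection{Literature}

Strategic classification was formulated by Hardt et al.~\cite{hardt}. Online linear versions appear in \cite{dong,chen,ahmadi}. We use the response model of Ahmadi et al.~\cite{ahmadi}, in the general form and with the three performance measures of \cite{shen}, which is the closest work to ours. Later papers allow noisy \emph{labels} \cite{zhao,balcan} or randomized learners \cite{hutton}, but the learner still sees the manipulated features exactly. Braverman and Garg~\cite{braverman} show that noisy features can improve equilibrium outcomes, and Jagadeesan et al.~\cite{jagadeesan} add noise to the agents' perception of the classifier. Neither paper gives rates for learning from noisy records. To our knowledge, no mistake, manipulation or margin guarantee was known for the noisy model of \cite{shen}.

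That strategic behavior can inform a learner was observed for regression by Bechavod et al.~\cite{bechavod} and Harris et al.~\cite{harris}. There, the agents' changes affect their outcomes and so reveal causal coefficients. Here labels never change. Inference from the jump in behavior at a threshold is also the basis of bunching methods in public finance \cite{kleven}.

Without manipulation, noisy features are known to be hard to handle. Cesa-Bianchi et al.~\cite{cesa} show that, under noise of unknown law, online learning from one noisy copy of each point is impossible in general, and their algorithms use several copies. For known Gaussian noise, deconvolution \cite{fan} and support estimation \cite{brunel} have logarithmic rates. Our separation is analogous to the one between interactive and non-interactive local privacy \cite{daniely}, with the best response supplying the interaction.

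We borrow several tools. Our estimator uses integration by parts in the manner of Stein~\cite{stein}. Algorithm~\ref{alg:pair} reduces pairwise comparisons to a bandit problem, as in \cite{ailon}, and the exponents $1/2$ and $2/3$ mirror the distinction between local and global observability in partial monitoring \cite{bartok}. The lower bounds use moment matching for Gaussian mixtures, as in \cite{wu}.

\subsection{Outline and contributions}

Section~\ref{sec:setting} describes the model, Section~\ref{sec:algorithms} the algorithms, and Section~\ref{sec:theory} the guarantees. Below, $d_*$ is the maximum margin of the true features and $c$ is the unit cost of manipulation.
\begin{itemize}
\item One noisy response to a randomly shifted classifier gives an unbiased estimate of a loss gradient at the agent's \emph{true} features (Lemma~\ref{lem:probe}). The law of the noise need not be known beyond its covariance and a moment bound.
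\item For every norm cost and every $d_*>0$, Algorithm~\ref{alg:pair} makes $O(\sqrt T)$ mistakes in expectation. If $d_*>1/c$, it also causes $O(\sqrt T)$ manipulations (Theorem~\ref{thm:pair}). Both orders are optimal (Theorem~\ref{thm:sqrt}).
\item The dependence $c^2\sqrt T$ on the cost is optimal up to a factor $T^{o(1)}$. In particular, agents who never manipulate force $T^{1-o(1)}$ mistakes (Theorem~\ref{thm:cost}).
\item The bound for Algorithm~\ref{alg:pair} is exponential in the dimension $d$. For Euclidean costs, Algorithm~\ref{alg:grad} is efficient and incurs $O(d^{1/3}T^{2/3})$ mistakes and manipulations (Theorem~\ref{thm:grad}). No bound on their total that is polynomial in $d$ has a smaller exponent of $T$ (Theorem~\ref{thm:dim}).
\item Under a standard mass condition, Algorithm~\ref{alg:margin} recovers the maximum margin classifier at a polynomial rate (Theorem~\ref{thm:margin}). Without manipulation, the rate is at best logarithmic (Theorem~\ref{thm:honest}).
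\end{itemize}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$, $\sign(0)=+1$, and $\bar A=(A,1)$ for $A\in\R^d$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$, and $e_1$ is the first coordinate vector. The cutoff $\chi(b)=\min\{1,(2-|b|)_+\}$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The letters $C,C'$ denote positive constants that may change between occurrences and are absolute unless stated otherwise. The algorithms use a sufficiently large absolute constant $C_0$.

\section{Problem Setting}\label{sec:setting}

An agent has true features $A\in\cA\subset\R^d$ and a label $\lbl(A)\in\{\pm1\}$. The two classes are $\cA^+$ and $\cA^-$.

\subsection{Manipulation and agent responses}

\begin{assumption}[Cost function]\label{as:cost}
Moving from $A$ to $x$ costs $c\|x-A\|$. The norm, the number $c>0$, and a measurable selection $v(y)\in\arg\max_{\|v\|\le1}y^\top v$ are known to the learner and the agents.
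\end{assumption}

Changing the prediction from $-1$ to $+1$ is worth $2$, so an agent will travel at most $\rho:=2/c$. As in \cite{shen}, the \emph{classifier} $w=(y,b)$ is the rule $x\mapsto\sign(y^\top x+b-\rho\|y\|_*)$, and the agent's best response to it is
\[
r(A,y,b)=\begin{cases}
A+\Bigl(\rho-\dfrac{y^\top A+b}{\|y\|_*}\Bigr)v(y),&\text{if }0\le y^\top A+b<\rho\|y\|_*,\\
A,&\text{otherwise.}
\end{cases}
\]
The response receives the prediction $\sign(w^\top\bar A)$. The indicators of a mistake and of a manipulation are therefore
\[
\mis(A,w)=\mathbf 1\{\sign(w^\top\bar A)\ne\lbl(A)\},\qquad
\man(A,w)=\mathbf 1\{0\le w^\top\bar A<\rho\|y\|_*\}.
\]
Both are invariant under positive scaling of $w$. Non-strategic agents correspond to $c=\infty$ and $\rho=0$. We allow this value only in the lower bounds.

\subsection{Margins and truthfulness}

Let $h(w)=\min_{A\in\cA}\lbl(A)\,w^\top\bar A$.

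\begin{assumption}[Margin and boundedness]\label{as:margin}
The sets $\cA^+,\cA^-$ are nonempty compact subsets of the unit ball of $\|\cdot\|$, and $d_*:=\max_{\|y\|_*\le1,\,b\in\R}h(y,b)>0$.
\end{assumption}

Fix a maximizer $w_*=(y_*,b_*)$. Then $\|y_*\|_*=1$ and $|b_*|\le1-d_*$. Algorithms~\ref{alg:pair} and~\ref{alg:grad} are given a lower bound $\gamma\in(0,d_*]$.

\begin{lemma}\label{lem:convex}
For each $A\in\cA$, the sets $\{w:\mis(A,w)=0\}$ and $\{w:\mis(A,w)=\man(A,w)=0\}$ are convex.
\end{lemma}
\begin{proof}
For $A\in\cA^-$, both sets equal $\{w^\top\bar A<0\}$. For $A\in\cA^+$, they are $\{w^\top\bar A\ge0\}$ and $\{w^\top\bar A\ge\rho\|y\|_*\}$.
\end{proof}

These descriptions also show that a classifier with no mistakes and no manipulations separates the classes by a slab of width $\rho$. None exists if $d_*<1/c$, which is why our manipulation bounds assume $d_*>1/c$.

\subsection{Online strategic classification with noisy responses}

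\begin{definition}\label{def:problem}
In each round $t=1,\dots,T$, where $T$ is known:
\begin{itemize}
\item an agent $A_t\in\cA$ is chosen, possibly as a function of the earlier rounds;
\item the learner, without seeing $A_t$, draws a classifier $(y_t,b_t)$ and announces it;
\item the agent responds with $r_t=r(A_t,y_t,b_t)$;
\item the learner observes only the record $x_t=r_t+\varepsilon_t$ and the label $\ell_t=\lbl(A_t)$.
\end{itemize}
We let $\cM_T$ and $\cN_T$ be the sets of rounds with a mistake and with a manipulation, respectively.
\end{definition}

The $\sigma$-field generated by the first $t-1$ rounds and $A_t$ is denoted by $\cF_t$.

\begin{assumption}[Noise]\label{as:noise}
The $\varepsilon_t$ are identically distributed, and each is independent of all that precedes it. They have mean zero and known covariance $\Sigma$. For a known $\sigma$, they satisfy $\E|z^\top\varepsilon_t|^6\le15\sigma^6\|z\|_*^6$ for all $z$.
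\end{assumption}

Assumptions~\ref{as:cost}--\ref{as:noise} are in force throughout. The \emph{Gaussian model} is the case $\|\cdot\|=\|\cdot\|_2$ and $\varepsilon_t\sim N(0,\sigma^2I)$, which is the one tested in \cite[Appendix B.1]{shen}. Our upper bounds involve
\[
\Lambda:=(1+\sigma)\bigl(1+c(1+\sigma)\bigr)^2,
\]
which has order $\max\{1,c^2\}$ for fixed $\sigma$.

\begin{remark}
Mistakes are defined as in the theorems of \cite{shen}, by applying the announced rule to the response $r_t$. As in \cite{cesa}, noise corrupts the training data and performance is measured without it. This describes, for example, a decision made on the applicant's actual file, after which the learner receives only a perturbed copy and the label. The learner is not told whether a mistake occurred. If the rule is applied to $x_t$ instead, Gaussian noise causes errors at a constant rate for every learner. Theorem~\ref{thm:grad}(iii) covers that case.
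\end{remark}

\section{Algorithms}\label{sec:algorithms}

The proxy data of \cite{ahmadi,shen} are built by testing whether a response lies on the decision boundary, and noise makes this test unusable. We replace it with the following identity.

\begin{lemma}\label{lem:identity}
Let $\|y\|_*=1$, and let $m=m(b)=y^\top r(A,y,b)+b-\rho$. For every compactly supported Lipschitz function $g$ of $b$,
\begin{align}
\int\bigl(2gm+g'm^2\bigr)\,db&=\rho^2g(-y^\top A),\label{eq:id1}\\
\int\bigl(g\,(2m+\rho)+g'\,m(m+\rho)\bigr)\,db&=\rho\int g(b)\man(A,(y,b))\,db.\label{eq:id2}
\end{align}
\end{lemma}
\begin{proof}
Put $s=y^\top A$. The agent manipulates when $b\in[-s,\rho-s)$. On this interval $m=0$, so the two integrands are $0$ and $\rho g$. Outside it $m=s+b-\rho$, so they are the derivatives of $gm^2$ and $gm(m+\rho)$. Integrate these over the two half-lines, using $m\to-\rho$ as $b\uparrow-s$ and $m(\rho-s)=0$.
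\end{proof}

The integrands are quadratic in $m$, and their leading coefficient $g'$ integrates to zero. Adding centered noise to $m$ thus leaves both integrals unchanged in expectation. When $\rho=0$, the identities carry no information.

To \emph{probe along $y$ with density $q$}, where $\|y\|_*=1$, the learner draws $b\sim q$, announces $(y,b)$, and observes the record $x$. Write $v=v(y)$, $\Pi=I-vy^\top$ and $\hat m=y^\top x+b-\rho$. Given a \emph{test function} $g$, the learner computes
\begin{align*}
S&=\frac{2g(b)\hat m+g'(b)\hat m^2}{\rho^2q(b)},\\
Y&=S\,(\Pi x-bv)-\frac{g(b)\hat m^2v+2\bigl(g(b)+g'(b)\hat m\bigr)\Pi\Sigma y}{\rho^2q(b)},\\
H&=\frac1\rho\Bigl(2\hat m+\rho+\frac{q'(b)}{q(b)}\,\hat m(\hat m+\rho)\Bigr),
\end{align*}
and sets $G=(Y,S)\in\R^{d+1}$. The test function is needed only after the round, so it may depend on the label. Let $\cJ(g,q)=\int(g^2+g'^2)/q$, with the convention $0/0=0$.

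\begin{lemma}\label{lem:probe}
Fix $A\in\cA$.
\begin{enumerate}
\item[(i)] If $g$ is Lipschitz, vanishes outside $[-2,2]$ and has $\cJ(g,q)<\infty$, then
\[
\E G=g(-y^\top A)\,\bar A,\qquad
\E\bigl[(z^\top Y)^2+S^2\bigr]\le C\Lambda^2\cJ(g,q)\quad\text{whenever }\|z\|_*\le1.
\]
\item[(ii)] If $g=q$ satisfies these conditions, then $\E H$ is the probability that the agent manipulates, and $\E H^2\le C\Lambda^2\cJ(q,q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Finiteness of $\cJ$ gives $g=g'=0$ almost everywhere on $\{q=0\}$. Averaging over $b\sim q$ therefore cancels the denominators and gives integrals over $\R$.

Let $s=y^\top A$. Since $\hat m=m+y^\top\varepsilon$, we have $\E[\hat m\mid b]=m$ and $\E[\hat m^2\mid b]=m^2+y^\top\Sigma y$. As $\int g'=0$, Lemma~\ref{lem:identity} gives $\E S=g(-s)$ and the stated value of $\E H$.

The statistic $S$ for the test function $-bg(b)$ is $\tilde S=-bS-g\hat m^2/(\rho^2q)$, so $\E\tilde S=s\,g(-s)$. Since $\Pi v=0$, we have $\Pi x=\Pi A+\Pi\varepsilon$, and hence
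\[
Y=S\,\Pi A+\tilde Sv+\Bigl[S\,\Pi\varepsilon-\frac{2(g+g'\hat m)}{\rho^2q}\,\Pi\Sigma y\Bigr].
\]
Given $b$, the bracket has mean $g'\,\E[(y^\top\varepsilon)^2\Pi\varepsilon]/(\rho^2q)$, which averages to zero. Thus $\E Y=g(-s)(\Pi A+sv)=g(-s)A$.

For the second moments, fix $|b|\le2$ and take $L^p$ norms over $\varepsilon$. Put $L=3+\rho+2\sigma$, and note that $(1+\sigma)(L/\rho)^2\le C\Lambda$. Since $|m|\le3+\rho$, we have $\|\hat m\|_{L^6}\le L$. Since $\|\Pi^\top z\|_*\le2$, we have $\|z^\top\Pi x\|_{L^6}\le2+4\sigma$ and $|z^\top\Pi\Sigma y|\le8\sigma^2$. By H\"older's inequality, $S$ and $z^\top Y$ have $L^2$ norm at most $C\Lambda(|g|+|g'|)/q$. Squaring and integrating against $q$ proves (i).

Finally, $|m(m+\rho)|\le3(3+\rho)$, so
\[
\hat m(\hat m+\rho)=m(m+\rho)+(2m+\rho)y^\top\varepsilon+(y^\top\varepsilon)^2
\]
has $L^2$ norm at most $C(1+\sigma)L$. Hence $\|H\|_{L^2}\le C\Lambda(1+|q'|/q)$, which gives (ii).
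\end{proof}

\subsection{Pairwise comparison algorithm}

A probe is itself a classifier and can cause mistakes. Our first algorithm therefore probes only between two candidates that it already favors. Integrating a gradient along this segment compares the candidates, and Lemma~\ref{lem:convex} bounds the cost of doing so.

Choose $\kappa=0$ to control mistakes, or $\kappa=1/c<\gamma$ to control manipulations as well. Put $\delta=(\gamma-\kappa)/4$. The candidates $w^1,\dots,w^K$ form the product of a $\delta$-net of the sphere $\{\|y\|_*=1\}$ and a $\delta$-net of $[-1,1]$. By the usual volume bound we may take $2\le K\le(3/\delta)^{d+1}$. Offsets are perturbed with the even density
\[
f(\xi)=\delta^{-1}\cos^2\bigl(\pi\xi/(2\delta)\bigr)\mathbf 1\{|\xi|\le\delta\},\qquad\text{for which}\quad\int f'^2/f=\pi^2/\delta^2.
\]

\begin{algo}[Pairwise comparison]\label{alg:pair}
Set $V=C_0\Lambda/\delta$, $\eta=V^{-1}\sqrt{\log K/(8KT)}$, $\zeta=\min\{1,\log K/(8T)\}$ and $W_1\equiv1$. In round $t$:
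\begin{enumerate}
\item Let $\pi_t=W_t/\sum_jW_t(j)$ and $p_t=(1-\zeta)\pi_t+\zeta/K$. Draw $i_t,j_t\sim p_t$ independently.
\item Toss a fair coin. On heads draw $\tau$ uniformly from $[-1,1]$, and on tails set $\tau=1$. Let
\[
(y,\beta)=w(\tau):=\tfrac{1-\tau|\tau|}{2}\,w^{i_t}+\tfrac{1+\tau|\tau|}{2}\,w^{j_t},\qquad\lambda=\|y\|_*.
\]
\item Probe along $y/\lambda$ with $q(b)=\lambda f(\lambda b-\beta)$ and $g(b)=\chi(b)f(\lambda b-\beta)$. Set
\[
Z_t=-4\ell_t|\tau|\,(w^{j_t}-w^{i_t})^\top G\ \text{ on heads},\qquad Z_t=2c\kappa H\ \text{ on tails}.
\]
\item For each $j$, put $\hat z_t(j)=Z_t\mathbf 1\{j=j_t\}/p_t(j)$ and $B_t(j)=\eta^2V^2/(2p_t(j))$. Update
\[
W_{t+1}(j)=W_t(j)\bigl(1-\eta\hat z_t(j)+\tfrac12\eta^2\hat z_t(j)^2\bigr)e^{B_t(j)}.
\]
\end{enumerate}
\end{algo}

The triangle inequality gives $\lambda\ge\tau^2$, so Step 3 is defined almost surely. The path $w(\tau)$ slows down near its midpoint, where $\lambda$ may be small, and this keeps the variance of $Z_t$ bounded.

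\subsection{Gradient-based algorithm}

The next two algorithms are for $\ell_2$ costs. Let $\cW=\{(y,\beta):\|y\|_2\le1,\ |\beta|\le1\}$. Given $w=(y,\beta)\in\cW$, write $y=\lambda u$ with $\lambda\ge0$ and $\|u\|_2=1$. For a Lipschitz function $\psi$, the \emph{uniform probe at $w$ for $\psi$} is the probe along $u$ with $q$ uniform on $[-2,2]$ and $g(b)=\chi(b)\,\psi(\ell_t(\beta-\lambda b))$. By Lemma~\ref{lem:probe}, conditionally on $\cF_t$ it satisfies
\begin{equation}\label{eq:uniform}
\E G=\psi(\ell_tw^\top\bar A_t)\,\bar A_t,\qquad\E\|G\|_2^2\le Cd\Lambda^2\int(g^2+g'^2).
\end{equation}
The learner can thus make, in expectation, a perceptron-type step with the true features.

\begin{algo}[Gradient-based algorithm]\label{alg:grad}
Choose $\kappa\in[0,\gamma)$. Set $\delta=\gamma-\kappa$, $w_1=0$, and
\[
\zeta=\min\{1,\delta^{-1}(d\Lambda^2/T)^{1/3}\},\qquad V=C_0\Lambda\sqrt{d/(\delta\zeta)},\qquad\eta=1/(V\sqrt T).
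\]
In round $t$, with $w_t=(y,\beta)$:
\begin{enumerate}
\item With probability $\zeta$, make the uniform probe at $w_t$ for $\psi(s)=\min\{1,(\gamma-s)_+/\delta\}$, and set $w_{t+1}=\Proj_{\cW}(w_t+\eta\ell_tG/\zeta)$.
\item Otherwise, announce $(y,\beta+\min\{\kappa,\rho\|y\|_2\})$ and set $w_{t+1}=w_t$.
\end{enumerate}
\end{algo}

In the Gaussian model the term of $Y$ that involves $\Sigma$ vanishes, and a round takes $O(d)$ operations.

\subsection{Maximum margin algorithm}

To recover $w_*$ at a given rate, every part of $\cA$ must be visited often enough.

\begin{assumption}[Mass condition]\label{as:mass}
The agents are i.i.d. For known $a\in(0,1]$ and $\alpha\ge0$, every $A\in\cA$ and $u\in(0,1]$ satisfy $\mathbb P[\ell_t=\lbl(A),\ \|A_t-A\|_2\le u]\ge au^\alpha$.
\end{assumption}

Our last algorithm treats the margin as a variable and needs no bound on $d_*$. It probes in every round, so it is meant for estimation only.

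\begin{algo}[Margin recovery]\label{alg:margin}
Set $(w_1,\kappa_1)=0$, $V=C_0\Lambda\sqrt d$, $\eta=1/(V\sqrt T)$, and
\[
\epsilon=\min\Bigl\{1,\bigl(V/(a\sqrt T)\bigr)^{1/(\alpha+2)}\Bigr\},\qquad\vartheta=a\epsilon^{\alpha+1}.
\]
In round $t$, make the uniform probe at $w_t$ for $\psi(s)=(\kappa_t-s)_+$, and set
\[
w_{t+1}=\Proj_{\cW}(w_t+\eta\ell_tG),\qquad\kappa_{t+1}=\Proj_{[0,1]}\bigl(\kappa_t+\eta(\vartheta-S)\bigr).
\]
Return $\hat w=T^{-1}\sum_{t\in[T]}w_t$.
\end{algo}

\section{Theoretical Guarantees}\label{sec:theory}

Table~\ref{tab:summary} summarizes the results. We prove the upper bounds first and the lower bounds in Section~\ref{sec:lower}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Quantity & Strategic agents & Non-strategic agents\\
\midrule
Mistakes, fixed $d$ & $\Theta(\sqrt T)$ (Thms.~\ref{thm:pair}, \ref{thm:sqrt}) & $T^{1-o(1)}$ (Thm.~\ref{thm:cost})\\
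Manipulations, fixed $d$ & $\Theta(\sqrt T)$ (Thms.~\ref{thm:pair}, \ref{thm:sqrt}) & --\\
Their total, $d=\lceil c^4\log T\rceil$ & $T^{2/3\pm o(1)}$ (Thms.~\ref{thm:grad}, \ref{thm:dim}) & --\\
Margin gap, fixed $d$, $\alpha=1$ & $O(T^{-1/6})$ (Thm.~\ref{thm:margin}) & $\Omega\bigl((\log\log T/\log T)^2\bigr)$ (Thm.~\ref{thm:honest})\\
\bottomrule
\end{tabular}
\caption{Minimax expected performance in the Gaussian model with $d_*\ge1/16$ and fixed $\sigma>0$. Strategic agents have a fixed cost $c>16$. The second row concerns learners that make at most $T/16$ mistakes in expectation.}
\label{tab:summary}
\end{table}

\subsection{Preliminaries}

We use two regret bounds. The first is a version of Exp3 \cite{auer} for losses with bounded variance. It combines Catoni's influence function \cite{catoni} with a bonus term; see \cite{cheng} for a related use of bonuses. We prove it in the appendix.

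\begin{lemma}\label{lem:bandit}
Let $T\ge\log K$, and generate $p_t$ and $j_t$ by Steps 1 and 4 of Algorithm~\ref{alg:pair}. Suppose that $\E[Z_t\mid\cF_t,j_t=j]=z_t(j)$ and $\E[Z_t^2\mid\cF_t,j_t=j]\le V^2$ for all $t$ and $j$. Then, for each $j$,
\[
\E\sum_{t\in[T]}\bigl(\langle p_t,z_t\rangle-z_t(j)\bigr)\le6V\sqrt{KT\log K}.
\]
\end{lemma}

The second is the standard bound for online gradient descent \cite{zinkevich}, with unbiased gradients.

\begin{lemma}\label{lem:ogd}
Let $\mathcal D\ni0$ be closed and convex, and let $F_t$ be $\cF_t$-measurable differentiable convex functions. Set $u_1=0$ and $u_{t+1}=\Proj_{\mathcal D}(u_t-\eta\hat g_t)$, where $\E[\hat g_t\mid\cF_t]=\nabla F_t(u_t)$, $\E\|\hat g_t\|_2^2\le V^2$ and $\eta=1/(V\sqrt T)$. If $u\in\mathcal D$ and $\|u\|_2^2\le3$, then $\E\sum_{t\in[T]}(F_t(u_t)-F_t(u))\le2V\sqrt T$.
\end{lemma}
\begin{proof}
Sum the inequalities $2\eta\,\hat g_t^\top(u_t-u)\le\|u_t-u\|_2^2-\|u_{t+1}-u\|_2^2+\eta^2\|\hat g_t\|_2^2$, take expectations, and use convexity.
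\end{proof}

\subsection{Guarantees for Algorithm~\ref{alg:pair}}

\begin{theorem}\label{thm:pair}
For any norm cost, Algorithm~\ref{alg:pair} with $\kappa=0$ satisfies
\[
\E|\cM_T|\le\frac{C\Lambda}{\delta}\sqrt{KT\log K},\qquad\text{where }\delta=\frac{\gamma-\kappa}{4}\text{ and }K\le\Bigl(\frac3\delta\Bigr)^{d+1}.
\]
If $\gamma>1/c$, then with $\kappa=1/c$ the same bound holds for $\E|\cM_T\cup\cN_T|$.
\end{theorem}
\begin{proof}
We may assume $T\ge\log K$, since otherwise the bound exceeds $T$. Define
\[
M_t(w)=\int\mis(A_t,w+(0,\xi))f(\xi)\,d\xi,\qquad N_t(w)=\int\man(A_t,w+(0,\xi))f(\xi)\,d\xi,
\]
and $L_t=M_t+c\kappa N_t$. Note that $c\kappa\in\{0,1\}$.

\emph{Some candidate has zero loss.} Choose $w^{j_*}=(y,\beta)$ with $\|y-y_*\|_*\le\delta$ and $|\beta-b_*-\kappa|\le\delta$. This is possible because $|b_*+\kappa|\le1$. For $|\xi|\le\delta$, the score $y^\top A+\beta+\xi$ is at least $\gamma+\kappa-3\delta>2\kappa$ on $\cA^+$, and at most $-\gamma+\kappa+3\delta<0$ on $\cA^-$. Since $2\kappa=\rho$ when $\kappa=1/c$, we get $L_t(w^{j_*})=0$ for all $t$.

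\emph{The mean of $Z_t$.} As $f$ is even, $M_t(w)=\int_{\ell_tw^\top\bar A_t}^\infty f$ and $\nabla M_t(w)=-\ell_tf(w^\top\bar A_t)\bar A_t$. The test function in Step 3 satisfies $g(-y^\top A_t/\lambda)=f(w(\tau)^\top\bar A_t)$. By Lemma~\ref{lem:probe}, $-\ell_tG$ is unbiased for $\nabla M_t(w(\tau))$. Also $w'(\tau)=|\tau|(w^{j_t}-w^{i_t})$. Given $\cF_t$, $i_t$, $j_t$ and heads, the mean of $Z_t$ is therefore
\[
2\int_{-1}^1w'(\tau)^\top\nabla M_t(w(\tau))\,d\tau=2\bigl(M_t(w^{j_t})-M_t(w^{i_t})\bigr).
\]
On tails it is $2c\kappa N_t(w^{j_t})$. Hence
\begin{equation}\label{eq:mean}
z_t(j):=\E[Z_t\mid\cF_t,j_t=j]=L_t(w^j)-\sum_ip_t(i)M_t(w^i).
\end{equation}

\emph{The second moment of $Z_t$.} Since $f\le1/\delta$,
\[
\cJ(g,q)\le\frac1{\lambda\delta}\int(\chi^2+2\chi'^2)+2\int\frac{f'^2}{f}\le\frac8{\lambda\delta}+\frac{2\pi^2}{\delta^2}.
\]
Both components of $w^{j_t}-w^{i_t}$ have norm at most $2$, and $\tau^2\le\lambda$. On heads, the second moment of $Z_t$ given $\tau$ is thus at most $C\tau^2\Lambda^2\cJ(g,q)\le C\Lambda^2/\delta^2$. On tails, $q$ is supported in $[-2,2]$ and $\cJ(q,q)=1+\pi^2/\delta^2$, which gives the same bound. So Lemma~\ref{lem:bandit} applies when $C_0$ is large enough. The last term of \eqref{eq:mean} does not depend on $j$, and comparing with $j_*$ gives
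\begin{equation}\label{eq:regret}
\E\sum_{t\in[T]}\sum_jp_t(j)L_t(w^j)\le6V\sqrt{KT\log K}.
\end{equation}

\emph{The cost of probing.} Up to scaling, the announced classifier is $w(\tau)+(0,\xi)$, where $\xi\sim f$ is independent of $\cF_t$, $i_t$, $j_t$ and $\tau$. It lies on the segment from $w^{i_t}+(0,\xi)$ to $w^{j_t}+(0,\xi)$. By Lemma~\ref{lem:convex}, it makes a mistake on $A_t$ only if an endpoint does. The same holds for the event of a mistake or a manipulation. Given $\cF_t$, $i_t$ and $j_t$, round $t$ is therefore counted with probability at most $L_t(w^{i_t})+L_t(w^{j_t})$. The expected count is at most twice the left side of \eqref{eq:regret}.
\end{proof}

\subsection{Guarantees for Algorithm~\ref{alg:grad}}

\begin{theorem}\label{thm:grad}
Let $\|\cdot\|=\|\cdot\|_2$. Let $\mathcal E_T$ be the set of rounds in which Algorithm~\ref{alg:grad} probes or $\ell_tw_t^\top\bar A_t\le\kappa$. Then
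\[
\E|\mathcal E_T|\le\frac{C(d\Lambda^2)^{1/3}}{\gamma-\kappa}\,T^{2/3}.
\]
Moreover:
\begin{enumerate}
\item[(i)] $\cM_T\subseteq\mathcal E_T$.
\item[(ii)] If $\kappa\ge1/c$, then $\cN_T\subseteq\mathcal E_T$.
\item[(iii)] If $\kappa\ge2/c$, then in the Gaussian model the announced rules misclassify at most $\E|\mathcal E_T|+Te^{-\kappa^2/(2\sigma^2)}$ of the noisy records $x_t$ in expectation.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Psi(s)=\int_s^\infty\psi$ and $F_t(w)=\Psi(\ell_tw^\top\bar A_t)$. Then $F_t$ is convex and nonnegative, $F_t(w_*)=0$, and $\Psi(s)\ge\delta/2$ for $s\le\kappa$.

Put $\hat g_t=-\ell_tG/\zeta$ in probing rounds and $\hat g_t=0$ otherwise. Since $|\psi|\le1$ and $\int\psi'^2=1/\delta$, the test function has $\int(g^2+g'^2)\le C/\delta$. By \eqref{eq:uniform}, $\hat g_t$ is unbiased for $\nabla F_t(w_t)$ and has second moment at most $V^2$. Lemma~\ref{lem:ogd} gives
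\[
\E|\mathcal E_T|\le\zeta T+\frac2\delta\cdot2V\sqrt T=\zeta T+4C_0\sqrt{\frac{d\Lambda^2T}{\delta^3\zeta}}.
\]
This is the claimed bound if $\zeta<1$. If $\zeta=1$, the claim is trivial.

Now let $t\notin\mathcal E_T$ and $w_t=(y,\beta)$. The announced score $y_t^\top A_t+b_t$ is negative if $\ell_t=-1$, and exceeds $\kappa+\min\{\kappa,\rho\|y\|_2\}$ if $\ell_t=+1$. The latter quantity is nonnegative, and it is at least $\rho\|y\|_2$ when $2\kappa\ge\rho$. This proves (i) and (ii). If $\kappa\ge\rho$, the record receives the prediction $\sign(w_t^\top\bar A_t+y^\top\varepsilon_t)$. The Gaussian tail bound then gives (iii).
\end{proof}

\subsection{Guarantees for Algorithm~\ref{alg:margin}}

\begin{theorem}\label{thm:margin}
Let $\|\cdot\|=\|\cdot\|_2$ and let Assumption~\ref{as:mass} hold. The output of Algorithm~\ref{alg:margin} satisfies
\[
\E\bigl[d_*-h(\hat w)\bigr]\le C\Bigl(\frac{d\Lambda^2}{a^2T}\Bigr)^{1/(2\alpha+4)}.
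\]
\end{theorem}
\begin{proof}
We show that the left side is at most $8\epsilon$. It never exceeds $3$, so assume $\epsilon<1$. Then $V/\sqrt T=\vartheta\epsilon$. Consider the convex function
\[
F(w,\kappa)=\vartheta(d_*-\kappa)+\tfrac12\E_A\bigl(\kappa-\lbl(A)\,w^\top\bar A\bigr)_+^2,
\]
which vanishes at $(w_*,d_*)$. The test functions are bounded by $4$ and are $5$-Lipschitz. By \eqref{eq:uniform}, $(-\ell_tG,\,S-\vartheta)$ is unbiased for $\nabla F(w_t,\kappa_t)$ given the earlier rounds, and has second moment at most $V^2$. Let $\hat\kappa$ be the average of the $\kappa_t$. Lemma~\ref{lem:ogd}, with conditioning on the earlier rounds only, and Jensen's inequality give $\E F(\hat w,\hat\kappa)\le2\vartheta\epsilon$.

Put $u=(\hat\kappa-h(\hat w))_+/3\in[0,1]$. Suppose $u>0$, and let $A_0$ attain $h(\hat w)$. Every agent $A$ within distance $u$ of $A_0$ and with the same label has $\hat\kappa-\lbl(A)\hat w^\top\bar A\ge2u$. Hence
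\[
F(\hat w,\hat\kappa)\ge\vartheta(d_*-\hat\kappa)+2au^{\alpha+2}\ge\vartheta\bigl(d_*-h(\hat w)\bigr)-3\vartheta u+2au^{\alpha+2},
\]
and these inequalities also hold when $u=0$. If $u\le2\epsilon$, then $3\vartheta u\le6\vartheta\epsilon$. If $u>2\epsilon$, then $2au^{\alpha+2}\ge4\vartheta u$. In both cases $d_*-h(\hat w)\le F(\hat w,\hat\kappa)/\vartheta+6\epsilon$. Taking expectations completes the proof.
\end{proof}

\begin{remark}
The gap $\Gamma=d_*-h(\hat w)$ controls the distance from $\hat w=(\hat y,\hat\beta)$ to $w_*$. The closest points $x^\pm$ of the convex hulls of $\cA^\pm$ satisfy $x^+-x^-=2d_*y_*$ and $y_*^\top x^\pm+b_*=\pm d_*$ (see \cite[Section 4.1]{shen}). Evaluating $\hat w$ at them gives $\|\hat y-y_*\|_2^2\le2\Gamma/d_*$ and $|\hat\beta-b_*|\le\Gamma+\|\hat y-y_*\|_2$.
\end{remark}

\subsection{Necessity of manipulation and optimality of the rates}\label{sec:lower}

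We now work in the Gaussian model with $\sigma>0$ and $c\in[2,\infty]$. An \emph{instance} is an i.i.d.\ population that satisfies Assumption~\ref{as:margin} with $d_*\ge1/16$. Learners are arbitrary and may be randomized. Constants in this section may depend on $\sigma$.

The next two lemmas are standard moment-matching tools (compare \cite{wu}). We prove them in the appendix.

\begin{lemma}\label{lem:gauss}
There is a seminorm $\sn{\cdot}$ on signed measures on $\{\|x\|_2\le2\}$, and a constant $C_\sigma$ independent of $d$, such that all probability measures $P,Q$ on this ball satisfy:
\begin{enumerate}
\item[(a)] $\mathrm{KL}\bigl(P*N(0,\sigma^2I)\,\big\|\,Q*N(0,\sigma^2I)\bigr)\le C_\sigma\sn{P-Q}^2$;
\item[(b)] $\sn{P-Q}\le C_\sigma\E\|X-X'\|_2\le4C_\sigma$ for every coupling of $X\sim P$ and $X'\sim Q$;
\item[(c)] $\sn{P-Q}^2\le C_\sigma^n/n!$ if $n\ge1$ and $P,Q$ have the same moments of order less than $n$.
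\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:moments}
For every $n\ge2$ there are finitely supported probability measures $\mu_0$ on $[1/2,1]$ and $\mu_1$ on $\{0\}\cup[1/2,1]$ that have the same moments of order less than $n$ and satisfy $\mu_1(\{0\})\ge11^{-n}$.
\end{lemma}

Let $n\ge2$ be the least integer with $C_\sigma^n/n!\le T^{-2}$. Matching the moments of order less than $n$ then gives $\sn{P-Q}\le1/T$. For large $T$, Stirling's formula gives $n\le C\log T/\log\log T$, and so $11^{-n}\ge T^{-C/\log\log T}$.

In all instances below the two labels are equally likely. For a law $\nu$ of true features, let $R_t\nu$ be the law of the response to the classifier announced in round $t$. It is supported in the ball of radius $2$, since $\rho\le1$. Consider two instances with class-conditional laws $\nu^\ell$ and $\tilde\nu^\ell$, and let $\mathsf P,\tilde{\mathsf P}$ be the corresponding laws of the learner's history. Pinsker's inequality, the chain rule and Lemma~\ref{lem:gauss}(a) give
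\begin{equation}\label{eq:tv}
\mathrm{TV}(\mathsf P,\tilde{\mathsf P})^2\le C\,\E_{\mathsf P}\sum_{t\in[T]}\max_{\ell=\pm1}\sn{R_t\nu^\ell-R_t\tilde\nu^\ell}^2.
\end{equation}
We also use Le Cam's two-point bound. If $F,\tilde F$ are nonnegative functions of the history, then
\begin{equation}\label{eq:lecam}
F+\tilde F\ge s\ \text{ and }\ \mathrm{TV}(\mathsf P,\tilde{\mathsf P})\le\tfrac12\quad\Longrightarrow\quad\E_{\mathsf P}F+\E_{\tilde{\mathsf P}}\tilde F\ge s/2.
\end{equation}

Our first lower bound shows that mistakes must grow as manipulation becomes expensive.

\begin{theorem}\label{thm:cost}
There are $C$ and $T_0$, depending only on $d$ and $\sigma$, such that for all $T\ge T_0$ and $c\in[2,\infty]$, every learner has an instance with
\[
\E|\cM_T|\ge T^{-C/\log\log T}\min\{T,\,c^2\sqrt T\}.
\]
In particular, non-strategic agents force $T^{1-C/\log\log T}$ mistakes.
\end{theorem}
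\begin{proof}
Constants in this proof may depend on $d$. Let $U$ be uniform on the ball of radius $1/8$, and let $X_i\sim\mu_i$ be independent of $U$. Denote by $\nu_i^\ell$ the law of $\frac34\ell X_ie_1+U$. For $\omega=\pm1$ and $\Delta\in(0,1]$, instance $\omega$ gives class $-\omega$ the law $\nu_0^{-\omega}$, and class $\omega$ the law $(1-\Delta)\nu_0^\omega+\Delta\nu_1^\omega$. The quantity $\omega e_1^\top A$ is at least $-1/8$ on class $\omega$ and at most $-1/4$ on the other class. So $d_*\ge1/16$.

Agents manipulate only inside a slab of width $\rho$, which has $\nu_i^\ell$-measure at most $C\rho$, and they move at most $\rho$. Lemma~\ref{lem:gauss}(b) gives $\sn{R_t\nu_i^\ell-\nu_i^\ell}\le C\rho^2$. The laws $\nu_0^\ell$ and $\nu_1^\ell$ have the same moments of order less than $n$, so
\[
\sn{R_t\nu_1^\ell-R_t\nu_0^\ell}\le1/T+C\rho^2.
\]
By \eqref{eq:tv}, the two instances satisfy $\mathrm{TV}^2\le C\Delta^2(1+T\rho^4)$. This is at most $1/4$ for $\Delta=\min\{1,c^2/\sqrt T\}/C'$ with $C'$ large.

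In instance $\omega$, with probability at least $\Delta11^{-n}/2$ the agent is drawn as $U$ and has label $\omega$. For any classifier, the mistake probabilities in the two instances therefore sum to at least $\Delta11^{-n}/2$. Sum over $t$ and apply \eqref{eq:lecam}. One of the instances has $\E|\cM_T|\ge\Delta11^{-n}T/8$.
\end{proof}

For fixed $c$, the subpolynomial factor can be removed, and manipulations obey the same bound. Thus neither of the finite bounds of \cite{shen} survives Gaussian noise, whatever the algorithm.

\begin{theorem}\label{thm:sqrt}
Let $c\in[2,\infty)$ and $d,T\ge1$. Every learner has an instance with $\E|\cM_T|\ge\sqrt T/C$. If the learner has $\E|\cM_T|\le T/16$ on every instance, then it has $\E|\cN_T|\ge\sqrt T/(Cc)$ on some instance. Here $C$ depends only on $\sigma$.
\end{theorem}
\begin{proof}
In instance $\omega=\pm1$, agents with label $\ell$ sit at $\ell e_1$, with one exception: with probability $\Delta$, an agent with label $\omega$ is uniform on the segment $\omega[-1/2,1]e_1$. The margin is $1/4$. By \eqref{eq:tv} and Lemma~\ref{lem:gauss}(b), $\mathrm{TV}^2\le CT\Delta^2$. Take $\Delta=1/(C'\sqrt T)\le1/2$ so that $\mathrm{TV}\le1/2$.

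Fix a classifier, and let $M_\omega$ and $N_\omega$ be its mistake and manipulation probabilities in instance $\omega$. The exceptional agents have density $\Delta/3$ along their segment, and the two instances label $[-1/2,1/2]e_1$ oppositely. Hence $M_++M_-\ge\Delta/3$, and \eqref{eq:lecam} gives the first claim.

For the second claim, we show that
\begin{equation}\label{eq:mixed}
\sum_{\omega}\Bigl(N_\omega+\frac{2\Delta\rho}{3}M_\omega\Bigr)\ge\frac{\Delta\rho}{3}.
\end{equation}
Each of the points $\pm e_1$ has probability at least $1/4$ in both instances, so \eqref{eq:mixed} holds if either point is misclassified or manipulates. Otherwise, the manipulation slab meets $[-1,1]e_1$ in an interval of length at least $\rho$. The two segments cover this interval, so $N_++N_-\ge\Delta\rho/3$.

Now \eqref{eq:lecam} and the assumed mistake bound give
\[
\sum_\omega\E_\omega|\cN_T|\ge\frac{\Delta\rho T}{6}-\frac{2\Delta\rho}{3}\cdot\frac T8=\frac{\Delta\rho T}{12}.\qedhere
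\]
\end{proof}

Next, we show that the exponential factor in Theorem~\ref{thm:pair} and the exponent in Theorem~\ref{thm:grad} are both unavoidable when mistakes and manipulations are counted together. We take $c>16$, so that $d_*>1/c$ and both upper bounds apply.

\begin{theorem}\label{thm:dim}
Let $c\in(16,\infty)$. There are $C$ and $T_0$, depending only on $c$ and $\sigma$, such that for all $d\ge1$ and $T\ge T_0$, every learner has an instance with
\[
\E|\cM_T\cup\cN_T|\ge T^{-C/\log\log T}\min\bigl\{e^{(d-1)/(2c^4)}\sqrt T,\ T^{2/3}\bigr\}.
\]
\end{theorem}
\begin{proof}
Let $K=\lfloor\min\{e^{(d-1)/c^4},T^{1/3}\}\rfloor$. It suffices to prove the lower bound $11^{-n}\sqrt{KT}/C$. If $K<8/\rho^2$, this follows from Theorem~\ref{thm:sqrt}, so assume $K\ge8/\rho^2$.

\emph{The instances.} There are unit vectors $u_1,\dots,u_K$ orthogonal to $e_1$ with $|u_j^\top u_k|\le\rho^2/2$ for $j\ne k$. Indeed, by Hoeffding's inequality, independent normalized sign vectors fail with probability less than $K^2e^{-(d-1)\rho^4/8}\le1$.

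Positive agents sit at $e_1/8$. A negative agent sits at $-e_1/8$ with probability $1/2$. Otherwise it joins a uniformly random group $k\in[K]$ and sits at
\[
\tfrac12u_k+(\tfrac14-X)e_1.
\]
In instance $0$, $X\sim\mu_0$ in every group. Instance $k$ differs only in that $X\sim(1-K\theta)\mu_0+K\theta\mu_1$ in group $k$, where $\theta\le1/K$ is chosen below. In instances $0$ and $k$, the vector $y=e_1-\frac34u_k$ satisfies $\lbl(A)\,y^\top A\ge1/8$ for all agents. So $d_*\ge1/10$.

\emph{Safe classifiers reveal few groups.} Call a classifier \emph{safe} if neither of the points $\pm e_1/8$ is misclassified or manipulates. After scaling to $\|y\|_2=1$, a safe classifier satisfies
\[
y^\top e_1/8+b\ge\rho,\qquad-y^\top e_1/8+b<0,\qquad\text{and hence}\quad y^\top e_1>4\rho.
\]
Call it \emph{blind to $k$} if, in addition, $|y^\top u_k|\le\rho$. The score $y^\top A+b$ of an agent in group $k$ is then less than $\rho/2-y^\top e_1/8<0$ when $X\ge1/2$. It is at least $\rho/2+y^\top e_1/8>\rho$ when $X=0$. So nobody in group $k$ manipulates, and an agent with $X=0$ is misclassified.

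Suppose a safe classifier fails to be blind to $s$ groups. Summing the corresponding $u_k$ with suitable signs and applying the Cauchy--Schwarz inequality gives $s^2\rho^2\le s+s^2\rho^2/2$. Hence $s\le2/\rho^2$.

\emph{Counting rounds.} An unsafe round lies in $\cM_T\cup\cN_T$ with probability at least $1/4$. If instance $0$ has at least $T/K$ unsafe rounds in expectation, we are done, because $K^3\le T$ gives $T/K\ge\sqrt{KT}$.

Otherwise, let $T_k$ be the number of rounds that are not blind to $k$, including the unsafe ones. By averaging, some $k$ satisfies
\[
\E_0T_k\le\frac TK+\frac{2T}{\rho^2K}\le\frac{3T}{\rho^2K}\le\frac{3T}8.
\]
Compare instances $0$ and $k$ in \eqref{eq:tv}. By Lemma~\ref{lem:gauss}, each summand is at most $C\theta^2$. In a round that is blind to $k$, it is at most $\theta^2/T^2$, because the moments still match. Hence $\mathrm{TV}^2\le C\theta^2T/(\rho^2K)$.

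Take $\theta=\rho\sqrt{K/T}/C'$ with $C'$ large. Then $\theta\le1/K$ and $\mathrm{TV}\le1/8$, so $\E_kT_k\le T/2$. In instance $k$, each round that is blind to $k$ is a mistake with probability at least $\theta11^{-n}/4$. Therefore $\E_k|\cM_T|\ge\theta11^{-n}T/8$, as required.
\end{proof}

Finally, the polynomial rate in Theorem~\ref{thm:margin} also depends on manipulation.

\begin{theorem}\label{thm:honest}
Let $d=1$, $c=\infty$, and let $T$ be sufficiently large. For every estimator $\hat w=(\hat y,\hat\beta)$ with $|\hat y|\le1$, there is an instance that satisfies Assumption~\ref{as:mass} with $\alpha=1$ and $a=1/(2\pi)$, and for which
\[
\E\bigl[d_*-h(\hat w)\bigr]\ge\frac1C\Bigl(\frac{\log\log T}{\log T}\Bigr)^2.
\]
\end{theorem}
\begin{proof}
In instance $i\in\{0,1\}$, positive agents sit at $1$. Negative agents sit at $(\cos\Theta_i-1)/2$, where $\Theta_i$ is uniform on the angles $\pi(2j+i)/n$, $j\in[n]$. For $u\in(0,1]$, at least $2\lfloor un/\pi\rfloor+1\ge un/\pi$ of these angles lie within $2u$ of any one of them on the circle. This verifies Assumption~\ref{as:mass}.

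A trigonometric polynomial of degree less than $n$ has the same mean under $\Theta_0$ and $\Theta_1$. So the negative classes have the same moments of order less than $n$, and \eqref{eq:tv} gives $\mathrm{TV}^2\le C/T\le1/4$.

The largest negative agent is $0$ in instance $0$, and $-\sin^2(\pi/(2n))\le-1/n^2$ in instance $1$. The two maximum margins thus sum to at least $1+1/(2n^2)$. On the other hand, $h(\hat w)\le-\hat\beta$ in instance $0$, and $h(\hat w)\le1+\hat\beta$ in instance $1$. The two gaps therefore sum to at least $1/(2n^2)$, and \eqref{eq:lecam} completes the proof.
\end{proof}

\begin{remark}
Theorems~\ref{thm:cost} and~\ref{thm:dim} lose a factor $T^{O(1/\log\log T)}$, and we have not determined the optimal base of the exponential in $d$ or the optimal exponent in Theorem~\ref{thm:margin}. Our algorithms also rely, as those of \cite{shen} do, on exact best responses under a known cost.
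\end{remark}

\begin{thebibliography}{99}\small
\bibitem{ahmadi} S.~Ahmadi, H.~Beyhaghi, A.~Blum and K.~Naggita. The strategic perceptron. \emph{EC}, 2021.
\bibitem{ailon} N.~Ailon, Z.~Karnin and T.~Joachims. Reducing dueling bandits to cardinal bandits. \emph{ICML}, 2014.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{balcan} M.-F.~Balcan and H.~Beyhaghi. The active and noise-tolerant strategic perceptron. arXiv:2512.01783, 2025.
\bibitem{bartok} G.~Bart\'ok, D.~Foster, D.~P\'al, A.~Rakhlin and C.~Szepesv\'ari. Partial monitoring: classification, regret bounds, and algorithms. \emph{Math. Oper. Res.}, 2014.
\bibitem{bechavod} Y.~Bechavod, K.~Ligett, Z.~S.~Wu and J.~Ziani. Gaming helps! Learning from strategic interactions in natural dynamics. \emph{AISTATS}, 2021.
\bibitem{braverman} M.~Braverman and S.~Garg. The role of randomness and noise in strategic classification. \emph{FORC}, 2020.
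\bibitem{brunel} V.-E.~Brunel, J.~Klusowski and D.~Yang. Estimation of convex supports from noisy measurements. \emph{Bernoulli}, 2021.
\bibitem{catoni} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2012.
\bibitem{cesa} N.~Cesa-Bianchi, S.~Shalev-Shwartz and O.~Shamir. Online learning of noisy data with kernels. \emph{COLT}, 2010.
\bibitem{chen} Y.~Chen, Y.~Liu and C.~Podimata. Learning strategy-aware linear classifiers. \emph{NeurIPS}, 2020.
\bibitem{cheng} D.~Cheng, X.~Zhou and B.~Ji. Taming heavy-tailed losses in adversarial bandits and the best-of-both-worlds setting. \emph{NeurIPS}, 2024.
\bibitem{daniely} A.~Daniely and V.~Feldman. Locally private learning without interaction requires separation. \emph{NeurIPS}, 2019.
\bibitem{dong} J.~Dong, A.~Roth, Z.~Schutzman, B.~Waggoner and Z.~S.~Wu. Strategic classification from revealed preferences. \emph{EC}, 2018.
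\bibitem{fan} J.~Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, 1991.
\bibitem{hardt} M.~Hardt, N.~Megiddo, C.~Papadimitriou and M.~Wootters. Strategic classification. \emph{ITCS}, 2016.
\bibitem{harris} K.~Harris, D.~Ngo, L.~Stapleton, H.~Heidari and Z.~S.~Wu. Strategic instrumental variable regression: recovering causal relationships from strategic responses. \emph{ICML}, 2022.
\bibitem{hutton} C.~Hutton, A.~Melrod and H.~Shao. On randomized algorithms in online strategic classification. \emph{COLT}, 2026.
\bibitem{jagadeesan} M.~Jagadeesan, C.~Mendler-D\"unner and M.~Hardt. Alternative microfoundations for strategic classification. \emph{ICML}, 2021.
\bibitem{kleven} H.~Kleven and M.~Waseem. Using notches to uncover optimization frictions and structural elasticities: theory and evidence from Pakistan. \emph{Quart. J. Econ.}, 2013.
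\bibitem{shen} L.~Shen, N.~Ho-Nguyen, K.-H.~Giang-Tran and F.~K{\i}l{\i}n\c{c}-Karzan. Mistake, manipulation and margin guarantees in online strategic classification. arXiv:2403.18176, 2024.
\bibitem{stein} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 1981.
\bibitem{wu} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 2020.
\bibitem{zhao} T.~Zhao, X.~Mao and Y.~Liang. Online strategic classification with noise and partial feedback. \emph{NeurIPS}, 2025.
\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section{Proofs of auxiliary results}

\begin{proof}[Proof of Lemma~\ref{lem:bandit}]
The parameters satisfy $\zeta=K\eta^2V^2\le1/8$, so $B_t(j)\le1/2$ and $|\eta z_t(j)|\le\eta V\le1$. Given $\cF_t$, the estimate $\hat z_t(j)$ has mean $z_t(j)$, and $\frac12\eta^2\hat z_t(j)^2$ has mean at most $B_t(j)$.

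For all real $s$, we have $(1+s+s^2/2)(1-s+s^2/2)=1+s^4/4\ge1$. Therefore
\[
\log(1+s+s^2/2)\ge-\log(1-s+s^2/2)\ge s-s^2/2.
\]
The bonus $B_t(j)$ cancels the quadratic term in expectation, and so
\[
\E\log W_{T+1}(j)\ge-\eta\,\E\sum_tz_t(j).
\]

In the other direction, we use $e^B\le1+2B$ for $B\in[0,1/2]$, and $\sum_j\pi_t(j)B_t(j)\le\zeta$. These give
\[
\E\Bigl[\frac{\sum_jW_{t+1}(j)}{\sum_jW_t(j)}\Bigm|\cF_t\Bigr]\le\sum_j\pi_t(j)\bigl(1-\eta z_t(j)+B_t(j)\bigr)\bigl(1+2B_t(j)\bigr)\le1-\eta\langle\pi_t,z_t\rangle+6\zeta.
\]
Also $\eta\langle p_t-\pi_t,z_t\rangle\le2\zeta$. Since $\log s\le s-1$, we obtain
\[
\E\log\sum_jW_{T+1}(j)\le\log K-\eta\,\E\sum_t\langle p_t,z_t\rangle+8\zeta T.
\]
The regret is thus at most $(\log K+8\zeta T)/\eta=2V\sqrt{8KT\log K}\le6V\sqrt{KT\log K}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Using the Euclidean norm on tensors, define
\[
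\sn{\nu}^2=\sup_{\|z\|_2\le2}\ \sum_{k\ge0}\frac1{k!}\Bigl\|\int\Bigl(\frac{x-z}{\sigma}\Bigr)^{\otimes k}d\nu(x)\Bigr\|_2^2.
\]
Then $\sn{\cdot}$ is a supremum of seminorms. Let $\varphi$ be the density of $N(0,\sigma^2I)$. We have
\[
\int\frac{\varphi(u-x)\varphi(u-x')}{\varphi(u-z)}\,du=e^{(x-z)^\top(x'-z)/\sigma^2}.
\]
Expanding the exponential shows that the series above equals $\int(\nu*\varphi)(u)^2/\varphi(u-z)\,du$.

For (a), let $z$ be the mean of $Q$. Jensen's inequality gives $(Q*\varphi)(u)\ge e^{-2/\sigma^2}\varphi(u-z)$. The chi-square divergence, which dominates $\mathrm{KL}$, is therefore at most $e^{2/\sigma^2}\sn{P-Q}^2$.

Put $R=4/\sigma$. For (b), vectors $p,p'$ of norm at most $R$ satisfy $\|p^{\otimes k}-p'^{\otimes k}\|_2\le kR^{k-1}\|p-p'\|_2$. Hence
\[
\sn{P-Q}^2\le\sigma^{-2}\bigl(\E\|X-X'\|_2\bigr)^2\sum_{k\ge1}\frac{k^2R^{2k-2}}{k!}.
\]
For (c), the terms with $k<n$ vanish. The rest sum to at most $4\sum_{k\ge n}R^{2k}/k!\le4e^{R^2}R^{2n}/n!$.
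\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $L_1,\dots,L_n$ be the Lagrange basis polynomials for the nodes $s_j=(n+j)/(2n)$. The signed measure with mass $1$ at $0$ and mass $-L_j(0)$ at each $s_j$ annihilates all polynomials of degree less than $n$. Its positive and negative parts thus have the same total mass, which is at least $1$ and at most
\[
\sum_{j\in[n]}|L_j(0)|\le\sum_{j\in[n]}\frac{(2n)^{n-1}}{(j-1)!\,(n-j)!}=\frac{(4n)^{n-1}}{(n-1)!}\le(4e)^n\le11^n.
\]
Normalizing the positive part gives $\mu_1$, and normalizing the negative part gives $\mu_0$.
\end{proof}

\end{document}
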